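\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\cA}{\mathfrak{A}}
\newcommand{\cS}{\mathfrak{S}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\IL}{\mathsf{IL}}
\newcommand{\DL}{\mathsf{DL}}
\newcommand{\Near}{\mathsf{N}}
\newcommand{\Far}{\mathsf{F}}
\newcommand{\TT}{\mathrm{T}}
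\newcommand{\Id}{\mathrm{Id}}
\newcommand{\veps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}[1]{\widehat{#1}}

\begin{document}

\begin{frontmatter}

\title{Lower bounds for the construction of $\mH^2$-matrices from
matrix-vector multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n\times n$ matrices that have $\mH^2$ approximations of rank
$\Or(\log(1/\veps))$ at every tolerance $\veps$. We prove that, if the test
vectors are chosen in advance, $\Theta(\log(n/\veps))$ matrix-vector
multiplications are necessary and sufficient to reach error $\veps$ in the
$2$-norm. The factor $\log n$ in the peeling algorithm of Lin, Lu and Ying is
thus unavoidable for nonadaptive methods, although $\Or(n)$ parameters describe
the matrix to any fixed accuracy. Adaptive methods need
$\Omega(\sqrt{\log n})$ multiplications for the same task, and
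$\Omega(\log(n/\veps))$ to reach relative error $\veps$ in every admissible
block. The lower bounds assume that $\veps$ is below an absolute constant and
that $\log(1/\veps)$ is at most a small power of $n$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The problem studied here is the following. A symmetric $n\times n$ matrix $G$
is accessible only through a subroutine that multiplies it with a vector (a
\textsf{matvec}). We know that $G$ is an $\mH^2$-matrix \cite{HKS} in the sense
used by Lin, Lu and Ying \cite{LLY}: for every tolerance $\veps$, its
well-separated blocks are captured by nested bases of dimension
$\Or(\log(1/\veps))$. How many \textsf{matvec}s does it take to approximate $G$?

\subsection{Motivation and results}

At fixed accuracy, the peeling algorithm of \cite{LLY} spends a constant number
of \textsf{matvec}s on each level of a tree, and $\Or(\log n)$ in total. Once
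the ranks are prescribed, all its test vectors can be drawn before any product
is seen. We call such an algorithm \emph{nonadaptive}.

There are good reasons to expect that the logarithm can be removed. An $\mH^2$
representation of fixed accuracy has $\Or(n)$ parameters, and each
\textsf{matvec} returns $n$ numbers. For a matrix with geometrically decaying
singular values, the randomized SVD needs a number of samples independent of
$n$ \cite{HMT}. Moreover, recent nonadaptive methods for nested formats use a
number of samples proportional to the rank, and they perform very well in
experiments \cite{LM,YM,Y}.

We show that this expectation fails in the worst case. Let the rank at
tolerance $2^{-j}$ be at most $\kappa j$, where $\kappa\ge8$. For large $n$,
$\veps\le2^{-15}$ and $\kappa\log_2(n/\veps)\le n^{1/4}$, we prove the following.
\begin{enumerate}
\item Every nonadaptive algorithm needs $\Omega(\kappa\log(n/\veps))$
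\textsf{matvec}s to reach $2$-norm error $\veps$ (Theorem~\ref{thm:main}).
This is our main result. The order is attained by a single Gaussian sketch
(Theorem~\ref{thm:upper}).
\item Every algorithm, adaptive or not, needs $\Omega(\sqrt{\log n})$
\textsf{matvec}s for this task (Theorem~\ref{thm:adaptive}).
\item Every algorithm needs $\Omega(\kappa\log(n/\veps))$ \textsf{matvec}s to
reach relative error $\veps$ in each admissible block, which is the criterion
in the definitions of \cite{LLY}. This is sharp when these blocks have norm at
least $n^{-2}$ (Theorem~\ref{thm:block}).
\end{enumerate}
The hard matrices are positive definite with condition number at most $3$. The
algorithms may be randomized, may compute without limit, and may return a
matrix in any format.

\subsection{A one-dimensional example}\label{sec:1D}

Counting the parameters of $G$ cannot prove the main result. We count instead
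the parameters of a matrix that lies outside the class. Here is the idea on an
interval; the proof is in Section~\ref{sec:details}.

For each dyadic interval $\mI$ with at least $\sqrt n$ points, let $h_\mI$ be
its normalized Haar vector, and let $\xi_\mI$ be a standard Gaussian vector
supported on $\mI$. Let $\Pi_\mQ$ set all coordinates outside $\mQ$ to zero, and put
\[
A=\sum_{\mI}\abs{\mI}^{-1/4}\xi_\mI h_\mI^\TT,
\qquad A_\mQ=\abs{\mQ}^{-1/4}\,\Pi_\mQ A .
\]
The matrix $A$ contains $\Theta(n\log n)$ independent Gaussian variables. In
$A_\mQ$, an interval $\mI\subset\mQ$ contributes a term of norm about
$(\abs\mI/\abs\mQ)^{1/4}$. An interval $\mI\supset\mQ$ contributes about
$(\abs\mQ/\abs\mI)^{1/4}$, because most of its rows have been deleted. The
levels of $A_\mQ$ therefore decay geometrically on both sides of the level of
$\mQ$. Only $\Or(\log(1/\veps))$ of them matter at tolerance $\veps$, and so
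every $A_\mQ$ is an $\mH^2$-matrix.

Now let a nonadaptive algorithm use a test matrix $X$ with $s$ columns. The one
product $AX$ determines $A_\mQ X$ for \emph{all} $\mQ$, and the transposed
products require little further information. We can thus run the algorithm on
all the $A_\mQ$ from $\Or(ns)$ numbers. Since
$A_\mQ h_\mQ=\abs\mQ^{-1/2}\xi_\mQ$, these runs estimate every $\xi_\mQ$. This
forces $ns\gtrsim n\log n$.

\subsection{Related works}

Levitt and Martinsson \cite{LM} introduced block nullification, which
compresses a hierarchically semiseparable (HSS) matrix of rank $k$ from $\Or(k)$
nonadaptive samples. Strongly admissible versions are due to Yesypenko and
Martinsson \cite{YM} and to Yesypenko \cite{Y}. Amsel et al.\ \cite{HSS} and
Yesypenko \cite{Y} proved quasi-optimal Frobenius error bounds for variants that
sample afresh on each level and use $\Or(k\log(n/k))$ \textsf{matvec}s. Whether
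the logarithm can be removed from that guarantee is asked in \cite{HSS}. Our
results concern the $2$-norm and do not settle the Frobenius question. The
algorithm of Section~\ref{sec:upper} is a variant of those in \cite{LM,Y}; we
analyze it to show that our lower bound is sharp. It absorbs the growth of
errors across levels by raising the rank, as was done for peeling in \cite{BHT}.

The closest lower bound is that of Chen et al.\ \cite{Chen}, who show that a
$(1+\veps)$-optimal Frobenius approximation in the HODLR format requires
$\Omega(k\log(n/k)+k/\veps)$ \textsf{matvec}s; see \cite{HT} for exact
recovery. That format has no nested bases, and the logarithm reflects its
$\Theta(nk\log(n/k))$ parameters. The logarithmic lower bounds for eigenvector
computation \cite{SER} use a Wigner background whose blocks are not numerically
of low rank. We know of no earlier lower bound that grows with $n$ for matrices
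with geometrically convergent nested approximations. Our two adaptive bounds
use familiar tools: the likelihood ratio of a spiked Gaussian matrix, as in
\cite{SER}, and the residual variance of individual entries, in the spirit of
\cite{Sparse}.

\section{Lower bounds}

\subsection{Geometric setup and notations}

We use the geometry of \cite{LLY}, with the tree refined down to single points.
The indices form a periodic square grid with $n=4^L$ points. Level $l$ of the
quadtree, $0\le l\le L$, has $4^l$ boxes, and $\abs\mI=4^{L-l}$ is the number of
points in a box $\mI$ on that level. We attach two lists to each box.
\begin{itemize}
\item[$\NL(\mI)$] For $l\ge3$, the box $\mI$ and the eight boxes that touch it.
For $l\le2$, all boxes on level $l$. Thus $\abs{\NL(\mI)}\le16$.
\item[$\IL(\mI)$] The boxes on level $l$ that are not in $\NL(\mI)$, but whose
parents are in the list $\NL$ of the parent of $\mI$. Thus
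$\abs{\IL(\mI)}\le55$.
\end{itemize}
A pair $(\mI,\mJ)$ with $\mJ\in\IL(\mI)$ is \emph{admissible}. The admissible
blocks $G(\mI,\mJ)$ do not overlap. Let $\Near(\mI)$ be the union of the boxes in
$\NL(\mI)$. Its complement $\Far(\mI)$ is the disjoint union of the boxes in
$\IL(\mI')$ over all $\mI'\supseteq\mI$.

We write $\norm\cdot$ for the $2$-norm, $\norm\cdot_F$ and
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and
$\Pi_S$ for the coordinate projector of a set $S$. Logarithms are to base $2$.

An algorithm with $s$ \textsf{matvec}s chooses vectors $x_1,\dots,x_s$, receives
the exact products $Gx_i$, and returns a matrix $\wh G$. Its choices are
measurable functions of a random seed and the earlier products. It is
nonadaptive if the $x_i$ depend on the seed alone. It \emph{achieves} an error
bound on a class if the bound holds with probability at least $2/3$ for each $G$
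in the class.

\subsection{Hierarchical matrices and main theorems}

Throughout, $\kappa\ge8$ is an integer. The first definition is that of
\cite{LLY}, with explicit constants.

\begin{defn}
A symmetric matrix $G$ with $\norm G\le1$ belongs to $\cA(\kappa)$ if, for each
integer $j\ge1$, there are matrices $U_\mI$ with at most $\kappa j$ orthonormal
columns, and matrices $N_{\mI\mJ}$, $T_{\mC\mI}$, such that
\[
\norm{G(\mI,\mJ)-U_\mI N_{\mI\mJ}U_\mJ^\TT}\le2^{-j}\norm{G(\mI,\mJ)},
\qquad
\norm{U_\mI(\mC,:)-U_\mC T_{\mC\mI}}\le2^{-j}
\]
for all admissible pairs $(\mI,\mJ)$ and all children $\mC$ of all boxes $\mI$.
\end{defn}

The lower bounds hold on a smaller class, where the bases are exactly nested
and the error is also controlled globally.

\begin{defn}
A symmetric matrix $B$ is \emph{exact of rank $r$} if there are subspaces
$\mathcal U_\mI\subset\RR^{\mI}$ of dimension at most $r$ such that each
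admissible block $B(\mI,\mJ)$ has its range in $\mathcal U_\mI$, and the
restriction of $\mathcal U_\mI$ to each child $\mC$ lies in $\mathcal U_\mC$.

A symmetric matrix $G$ with spectrum in $[1/4,3/4]$ belongs to $\cS(\kappa)$ if,
for each integer $j\ge1$, there is an exact matrix $G_j$ of rank $\kappa j$ with
\[
\norm{G-G_j}\le2^{-j},\qquad
\norm{(G-G_j)(\mI,\mJ)}\le2^{-j}\norm{G(\mI,\mJ)}
\]
for all admissible pairs.
\end{defn}

Clearly $\cS(\kappa)\subset\cA(\kappa)$. In the lower bounds we assume
\begin{equation}\label{eq:range}
n\ge n_0,\qquad 0<\veps\le2^{-15},\qquad \kappa\log(n/\veps)\le n^{1/4},
\end{equation}
where $n_0$ is an absolute constant. Some condition like the last is needed,
since $n$ \textsf{matvec}s always suffice.

\begin{theorem}\label{thm:main}
Under \eqref{eq:range}, a nonadaptive algorithm that achieves
$\norm{G-\wh G}\le\veps$ on $\cS(\kappa)$ uses at least
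$2^{-12}\kappa\log(n/\veps)$ \textsf{matvec}s.
\end{theorem}

\begin{theorem}\label{thm:upper}
For $0<\veps<1$, there is a nonadaptive algorithm that achieves
$\norm{G-\wh G}\le\veps$ on $\cA(\kappa)$ with $\Or(\kappa\log(n/\veps))$
\textsf{matvec}s.
\end{theorem}

\begin{theorem}\label{thm:adaptive}
Under \eqref{eq:range}, any algorithm that achieves $\norm{G-\wh G}\le\veps$ on
$\cS(\kappa)$ uses at least $\frac16\sqrt{\log n}$ \textsf{matvec}s.
\end{theorem}

\begin{theorem}\label{thm:block}
Assume \eqref{eq:range}, and consider the matrices in $\cS(\kappa)$, or in
$\cA(\kappa)$, whose admissible blocks all have norm at least $n^{-2}$. Among all
algorithms, the least number of \textsf{matvec}s needed to achieve
\[
\norm{(G-\wh G)(\mI,\mJ)}\le\veps\norm{G(\mI,\mJ)}
\quad\text{for all admissible pairs}
\]
is $\Theta(\kappa\log(n/\veps))$.
\end{theorem}

All implied constants are absolute.

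\subsection{Preparation}

Ranks of exact matrices add under sums. Also, \emph{a symmetric matrix that is
block diagonal over the boxes of one level, with blocks of rank at most $r$, is
exact of rank $r$.} To see this, take $\mathcal U_\mI$ to be the range of the
block on that level, its restrictions on finer levels, and $\{0\}$ on coarser
levels. The next lemma takes care of the blockwise condition in $\cS(\kappa)$.

\begin{lemma}\label{lem:pad}
There is a matrix $G_*$, depending only on $n$, with the following property. Let
$B$ be symmetric with $\norm B\le1$. Suppose that for each $j\ge1$ there is an
exact $B_j$ of rank $\kappa j-2$ with $\norm{B-B_j}\le2^{-j}$. Then
$G_*+B/1000\in\cS(\kappa)$.
\end{lemma}

\begin{proof}
For a leaf $\mI$, let $h_\mI$ be its coordinate vector. For any other box, let
$h_\mI$ be a unit vector supported on $\mI$ that has sum zero and is constant on
each child. Each of these two families is orthonormal. Hence the sum
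$K=\sum h_\mI h_\mJ^\TT$ over all admissible pairs has norm at most $55+55$. It
is exact of rank $2$, with $\mathcal U_\mI$ spanned by $h_\mI$ and the constant
vector.

Put $G_*=\Id/2+K/500$ and $G=G_*+B/1000$. Then $\norm{G-\Id/2}\le0.221$, and each
admissible block of $G$ has norm at least $1/1000$. So $G_j=G_*+B_j/1000$
satisfies both required inequalities.
\end{proof}

We use two standard facts about Gaussian variables.
\begin{itemize}
\item[(G1)] The singular values of a $p\times r$ standard Gaussian matrix,
$p\ge r$, differ from $\sqrt p$ by at most $\sqrt r+u$, with probability at least
$1-2e^{-u^2/2}$ \cite[Theorem II.13]{DS}. The case $r=1$ controls Euclidean and
Frobenius norms.
\item[(G2)] Let $\xi$ be standard Gaussian in a Euclidean space. Observe $M$
linear functionals of $\xi$, each chosen as a function of the earlier values,
and let $\Pi$ project orthogonally onto their span. Given the observations,
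$\xi$ is Gaussian with mean $\Pi\xi$ and covariance $\Id-\Pi$. Moreover,
$\EE\norm{\Pi\xi}^2\le M$.
\end{itemize}
For (G2), orthonormalize the functionals in order. By rotation invariance, each
new value is standard normal given the past.

\subsection{Nonadaptive algorithms: details}\label{sec:details}

We now prove Theorem~\ref{thm:main}. The construction has a depth $d$, a width
$k$ and an amplitude $t$. We use it twice, with the choices
\begin{align*}
\text{(i)}\quad & d=\lfloor L/2\rfloor, && k=\lfloor\kappa/8\rfloor, && t=1/8;\\
\text{(ii)}\quad & d=0, && k=\lfloor\kappa\log(1/t)/4\rfloor, && t=2^{12}\veps.
\end{align*}
In both cases $2^{12}\veps\le t\le1/8$ and $1\le k(d+1)\le n^{1/4}$. The product
$k(d+1)$ is at least $\kappa\log(n)/64$ in case (i). It is at least
$\kappa\log(1/\veps)/64$ in case (ii), since $\log(1/t)\ge\log(1/\veps)/5$. It
therefore suffices to show that the number $s$ of \textsf{matvec}s satisfies
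\begin{equation}\label{eq:goal}
s\ge k(d+1)/32.
\end{equation}

\subsubsection{The matrices}

Call the boxes on levels $0,\dots,d$ \emph{active}, and those on level $d$
\emph{cells}. A cell has $m=4^{L-d}\ge\sqrt n$ points. Color the grid black and
white like a checkerboard.

For each active $\mI$, fix $H_\mI\in\RR^{n\times k}$ supported on the white points
of $\mI$, so that the columns of all the $H_\mI$ together are orthonormal. They
can be chosen from fine to coarse, because $\mI$ and its active descendants need
at most $\frac43k\abs\mI/m\le\abs\mI/2$ columns. Let the matrices
$\Xi_\mI\in\RR^{n\times k}$ be independent, with independent standard normal
entries on the black points of $\mI$ and zeros elsewhere. For active $\mQ$, define
\[
A=\sum_{\mI\text{ active}}\abs\mI^{-1/4}\,\Xi_\mI H_\mI^\TT,\qquad
A_\mQ=\abs\mQ^{-1/4}\,\Pi_\mQ A,
\]
\[
B_\mQ=t(A_\mQ+A_\mQ^\TT),\qquad G_\mQ=G_*+B_\mQ/1000.
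\]
The coloring gives $A_\mQ^\TT H_\mQ=0$, and hence
\begin{equation}\label{eq:read}
B_\mQ H_\mQ=t\abs\mQ^{-1/2}\,\Xi_\mQ.
\end{equation}

Let $\mE$ be the event that $\norm{\Pi_\mK\Xi_\mI}^2\le m$ and
$\norm{\Pi_\mK\Xi_\mI}_F^2\ge km/4$ for every active $\mI$ and every cell
$\mK\subseteq\mI$. These are conditions on at most $n$ Gaussian matrices of size
$(m/2)\times k$, and $k\le\sqrt m$. By (G1), $\mE$ has probability $1-o(1)$.
Summing over cells shows that, on $\mE$, all active boxes satisfy
\begin{equation}\label{eq:norms}
\norm{\Pi_\mQ\Xi_\mI}^2\le\abs{\mQ\cap\mI},\qquad
\norm{\Xi_\mQ}_F^2\ge k\abs\mQ/4.
\end{equation}

\begin{lemma}
On $\mE$, we have $G_\mQ\in\cS(\kappa)$ for every active $\mQ$.
\end{lemma}

\begin{proof}
Let $\mQ$ be on level $q$, and let $A_\mQ^{(l)}$ collect the terms of $A_\mQ$
from level $l$. This matrix is block diagonal on level $l$, with blocks of rank
at most $k$. By \eqref{eq:norms}, the block of $\mI$ has norm at most
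\[
\abs\mQ^{-1/4}\abs\mI^{-1/4}\abs{\mQ\cap\mI}^{1/2}\le2^{-\abs{l-q}/2}.
\]
Adding the transpose does not change the norm, since the nonzero rows are black
and the nonzero columns are white. Thus $B_\mQ=\sum_lB^{(l)}$, where $B^{(l)}$ is
exact of rank $2k$ and has norm at most $t2^{-\abs{l-q}/2}$. For each integer
$i\ge0$ we get
\[
\sum_{\abs{l-q}\ge i}\norm{B^{(l)}}\le\frac{2t\,2^{-i/2}}{1-2^{-1/2}}\le2^{-i/2}.
\]
In particular, $\norm{B_\mQ}\le1$.

In case (i), let $B_j$ keep the levels with $\abs{l-q}<2j$. Its error is at most
$2^{-j}$, and its rank is at most $2k(4j-1)\le\kappa j-2$. In case (ii),
$\norm{B_\mQ}\le t$. Take $B_j=0$ if $j\le\log(1/t)$. Otherwise take $B_j=B_\mQ$,
of rank $2k\le\kappa j/2\le\kappa j-2$. Lemma~\ref{lem:pad} applies in both cases.
\end{proof}

\subsubsection{Running the algorithm on all boxes at once}

Draw the seed of the algorithm independently of the $\Xi_\mI$. It determines a
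test matrix $X\in\RR^{n\times s}$. Observe the entries of
\begin{equation}\label{eq:obs}
AX\qquad\text{and}\qquad \Xi_\mI^\TT\Pi_\mK X
\quad(\mI\text{ active},\ \mK\subseteq\mI\text{ a cell}).
\end{equation}
Given the seed, these are linear functionals of the Gaussian family $(\Xi_\mI)$.
Their number is at most
\[
ns+(d+1)\frac nm\,ks\le2ns.
\]
They determine $G_\mQ X$ for every active $\mQ$. Indeed, $A_\mQ X$ is a multiple
of $\Pi_\mQ AX$, and
\[
A_\mQ^\TT X=\abs\mQ^{-1/4}\sum_{\mI}\abs\mI^{-1/4}H_\mI
\sum_{\text{cells }\mK\subseteq\mI\cap\mQ}\Xi_\mI^\TT\Pi_\mK X.
\]
Run the algorithm with this same seed on every $G_\mQ$. Since it is nonadaptive,
all runs use $X$. All outputs $\wh G_\mQ$ are therefore functions of the seed and
the observations \eqref{eq:obs}. Guided by \eqref{eq:read}, put
\[
\wh\Xi_\mQ=1000\,t^{-1}\abs\mQ^{1/2}(\wh G_\mQ-G_*)H_\mQ,\qquad
Z_\mQ=\wh\Xi_\mQ/\norm{\wh\Xi_\mQ}_F,
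\]
with $Z_\mQ=0$ if $\wh\Xi_\mQ=0$.

\subsubsection{Counting}

We estimate $\Sigma=\sum_\mQ\EE\langle\Xi_\mQ,Z_\mQ\rangle^2$ from both sides.

Fix $\mQ$. With probability at least $\frac23(1-o(1))\ge\frac12$, the event $\mE$
holds and $\norm{\wh G_\mQ-G_\mQ}\le\veps$. In that case \eqref{eq:read} and
\eqref{eq:norms} give
\[
\norm{\wh\Xi_\mQ-\Xi_\mQ}_F\le\frac{1000\veps}{t}\sqrt{k\abs\mQ}
\le\frac14\sqrt{k\abs\mQ}\le\frac12\norm{\Xi_\mQ}_F.
\]
The distance from $\Xi_\mQ$ to the line through $Z_\mQ$ is then at most half its
length, so
$\langle\Xi_\mQ,Z_\mQ\rangle^2\ge\frac34\norm{\Xi_\mQ}_F^2\ge\frac3{16}k\abs\mQ$.
The boxes on each level contain $n$ points in total. Hence
\[
\Sigma\ge\tfrac3{32}\,nk(d+1).
\]

Next condition on the seed and the observations, and let $\mu_\mQ$ be the
conditional mean of $\Xi_\mQ$. Now $Z_\mQ$ is fixed, and by (G2) the conditional
covariance is at most the identity. The conditional expectation of
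$\langle\Xi_\mQ,Z_\mQ\rangle^2$ is thus at most $\norm{\mu_\mQ}_F^2+1$. Also by
(G2), $\sum_\mQ\EE\norm{\mu_\mQ}_F^2\le2ns$. There are at most $2\sqrt n$ active
boxes, so
\[
\Sigma\le2ns+2\sqrt n.
\]
It follows that $s\ge\frac3{64}k(d+1)-n^{-1/2}$. This gives \eqref{eq:goal} and
proves Theorem~\ref{thm:main}. \qed

\begin{remark}
The neighbor lists entered this proof only through the bound
$\abs{\IL(\mI)}\le55$. It also applies with $\NL(\mI)=\{\mI\}$, which is the HSS
format on the quadtree.
\end{remark}

\subsection{Adaptive algorithms}

In both proofs below we draw $G$ from a distribution that lies in the relevant
class with probability $1-o(1)$. By conditioning on the seed, it suffices to show
that every deterministic algorithm with too few \textsf{matvec}s succeeds with
probability at most $1/2$.

\subsubsection{Error in the $2$-norm}

The idea is to place a rank-one term in each of very many small boxes. In some
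boxes it will be almost orthogonal to all test vectors, and a small perturbation
then hides its sign.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $b$ be the largest power of $4$ with $b\le\sqrt L$. Put $\delta=2^{-b}/L$ and
$\rho=\delta/L^2$. Let $B$ be block diagonal over the $n/b$ boxes with $b$
points, with blocks
\[
B_a=\tfrac12\sigma_av_av_a^\TT+\delta W_a.
\]
Here $\sigma_a$ is a uniform sign, $v_a$ is uniform on the unit sphere, and $W_a$
is standard Gaussian in the space of symmetric matrices with the Frobenius inner
product. All are independent. Set $G=G_*+B/1000$.

By (G1), the event $\mE$ that $\norm{W_a}_F\le L$ for all $a$ has probability
$1-o(1)$. On $\mE$, the matrix $B$ has norm at most $1$ and is within $2^{-b}$ of
an exact matrix of rank $1$. It is itself exact of rank $b$. Using these two
approximations for $j\le b$ and $j>b$ in Lemma~\ref{lem:pad} gives
$G\in\cS(\kappa)$.

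Suppose that $s\le b-3$. By orthonormalizing within each box, we may assume that
the $i$th \textsf{matvec} reveals $B_aq_{a,i}$ for all $a$, where
$q_{a,1},q_{a,2},\dots$ are orthonormal and chosen adaptively. If a restricted
test vector lies in the span of the earlier ones, we reveal the product with a
new direction. After $i$ steps the algorithm knows $\Pi_{a,i}B_a$. Here
$\Pi_{a,i}M=M-P^\perp MP^\perp$, and $P^\perp$ projects onto the complement of
$q_{a,1},\dots,q_{a,i}$.

For fixed signs and vectors $v_a$, each new orthonormal coordinate of $W_a$ is
standard normal given the past, as in (G2). The likelihood of the responses
therefore factors over the boxes. Given the responses, the pairs
$(\sigma_a,v_a)$ are independent, with densities relative to the prior
proportional to
\begin{equation}\label{eq:like}
\exp\Bigl(\frac{\langle\Pi_{a,i}B_a,\mu\rangle}{\delta^2}
-\frac{\norm\mu_F^2}{2\delta^2}\Bigr),
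\qquad\mu=\Pi_{a,i}\bigl(\tfrac12\sigma_av_av_a^\TT\bigr).
\end{equation}

Call box $a$ \emph{quiet} at step $i$ if $\abs{v_a^\TT q_{a,i'}}\le\rho$ for all
$i'\le i$. Then $\norm\mu_F\le\sqrt b\,\rho\le\delta/(4L)$. Call it \emph{hidden}
if, in addition, $\norm{\Pi_{a,i}B_a}_F\le2\delta L$. On $\mE$ every quiet box is
hidden. For a hidden box, the exponent in \eqref{eq:like} lies in $[-1,1]$.

Let $\mF_i$ record the responses and the sets of quiet boxes up to step $i$.
Given the responses, quietness of box $a$ depends on $v_a$ alone. So the pairs
$(\sigma_a,v_a)$ remain independent given $\mF_i$. For a hidden box, their
conditional law is at least $e^{-2}>1/8$ times the prior conditioned on
quietness.

Under the prior, fix the first $i<s$ coordinates of $v_a$ in the basis
$(q_{a,i'})$. The remaining part is uniform on a sphere of radius at most $1$ in
dimension at least $3$. Its next coordinate thus has an even density on $[-1,1]$
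that is nonincreasing in absolute value. It lies in $[-\rho,\rho]$ with
probability at least $\rho$. Consequently, given $\mF_i$, the hidden boxes stay
quiet at step $i+1$ independently, each with probability at least $\rho/8$.

Put $\nu_i=(n/b)(\rho/16)^i$. Since $b^2\le L$, we have for $i\le s$
\[
\nu_i\ge n\,2^{-b^2-\Or(b\log L)}\ge n^{1/3}.
\]
Initially all $\nu_0$ boxes are hidden. If at least $\nu_i$ are hidden at step
$i$, Chernoff's bound shows that at least $\nu_{i+1}$ are quiet at step $i+1$,
except with probability $e^{-\nu_{i+1}/4}$. Taking a union bound and using $\mE$,
we find that at least $n^{1/3}$ boxes are hidden at step $s$ with probability
$1-o(1)$.

Finally, reveal all the $v_a$. By \eqref{eq:like}, the signs of the hidden boxes
are independent, and each takes either value with probability at least $1/9$. But
if $\mE$ holds and $\norm{\wh G-G}\le\veps$, then every $\sigma_a$ equals the sign
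of $v_a^\TT(\wh G-G_*)v_a$, because $2^{-b}+1000\veps<1/2$. The success
probability is therefore at most $(8/9)^{n^{1/3}}+o(1)$. Hence
$s\ge b-2>\frac14\sqrt L-2\ge\frac16\sqrt{\log n}$ for large $n$.
\end{proof}

\subsubsection{Blockwise relative error}

This bound is more elementary. It rests on the fact that a perturbation can be
negligible in a large block and significant in a small one.

\begin{proof}[Proof of Theorem~\ref{thm:block}]
The upper bound is Theorem~\ref{thm:upper} with tolerance $\veps n^{-2}$.

For the lower bound, let $b=\lfloor\kappa\log(n/\veps)/20\rfloor$. Choose $b$
pairwise nonadjacent boxes on level $\lfloor L/2\rfloor$. In the $a$th box, choose
points $p_a,p_a'$ two horizontal grid steps apart. They form an admissible pair
of leaves. Let $W$ be standard Gaussian in the space of symmetric matrices
supported on these $2b$ points, and set
\[
G=\frac13\Id+\frac1{4n}\mathbf 1\mathbf 1^\TT+\alpha W,\qquad\alpha=10\veps/n.
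\]

We first check that $G$ is in the class. With probability $1-o(1)$, we have
$\norm W_F\le2b$, so $\alpha\norm W_F\le\veps n^{-3/4}$ and the spectrum lies in
$[1/4,3/4]$. Form $G'$ by deleting the entries of $W$ that connect different
pairs. Then $G'$ is exact of rank $1$, with constant bases, while $G$ is exact of
rank $2b+1$. The difference $G-G'$ meets only admissible blocks on levels at most
$L/2$. These have norm at least $1/(8\sqrt n)$. Both the global error and the
blockwise relative error of $G'$ are thus at most
$8\veps n^{-1/4}\le(\veps/n)^{1/5}$. Taking $G_j=G'$ for
$j\le\frac15\log(n/\veps)$, and $G_j=G$ otherwise, shows that $G\in\cS(\kappa)$.

The only admissible blocks that can then have norm below $n^{-2}$ are the entries
$g_a=G(p_a,p_a')$. Each is normal with mean $1/(4n)$, so its density on
$[-n^{-2},n^{-2}]$ is $\Or(n)$, whatever its variance. Thus all
$\abs{g_a}\ge n^{-2}$ with probability $1-\Or(b/n)$.

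Now suppose that $s\le b/20$. Let $P$ project onto the span of the test vectors
restricted to the $2b$ points. Put
$E_a=(e_{p_a}e_{p_a'}^\TT+e_{p_a'}e_{p_a}^\TT)/\sqrt2$. By (G2), the variance of
$\langle W,E_a\rangle$ given the responses is
\[
\norm{P^\perp E_aP^\perp}_F^2\ge1-2\norm{PE_a}_F^2=1-P(p_a,p_a)-P(p_a',p_a').
\]
Choose $a$ uniformly and independently. As $P$ has trace at most $s$, this
variance is at least $1/2$ with probability at least $0.9$. In that case $g_a$ is
conditionally normal with standard deviation at least $\alpha/2$. Any estimate is
then within $\veps/n$ of it with probability at most $2/(5\sqrt{2\pi})<0.16$. By
Chebyshev's inequality, $\abs{g_a}>1/n$ has probability less than $0.01$. Relative
error $\veps$ in the entry $g_a$ is therefore reached with probability at most
$0.1+0.16+0.01<1/2$.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

We prove Theorem~\ref{thm:upper} by block nullification \cite{LM,Y} with one
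sketch. The computed bases depend on the sketch, so the reduced test matrices
need not be Gaussian \cite[Remark 4.3]{LM}. We deal with this by truncating at
thresholds that grow towards the root. Each computed basis then stays close to a
subspace that depends on $G$ alone.

\subsection{Outline}

Put $G_\mI=\Pi_\mI G\,\Pi_{\Far(\mI)}$. Assume that $G$ is symmetric and that, for
known $k\ge1$ and $\eta>0$,
\begin{equation}\label{eq:rows}
\text{every $G_\mI$ is within $\eta$ of a matrix of rank at most $k$.}
\end{equation}
Let $\Omega\in\RR^{n\times s}$ have independent $N(0,1/s)$ entries, and let
$Y=G\Omega$. The threshold on level $l$ is
\[
\tau_l=2\eta\sqrt n\cdot2^{20(L-l+1)}.
\]
Let $\DL(\mI)$ list the boxes contained in $\Near(\mI)$ on levels strictly finer
than that of $\mI$. All vectors are extended by zero to $\RR^n$, and matrices
without columns are allowed.

\begin{algorithm}[ht]
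\begin{small}
\begin{algorithmic}[1]
\FOR{$l=L$ down to $0$}
\STATE For each $\mI$ on level $l$, let $V_\mI$ be its coordinate vector if
$l=L$, and otherwise the concatenation of the $S_\mC$ of its children;
\FOR{each $\mI$ on level $l$}
\STATE $\Gamma_\mI=V_\mI V_\mI^\TT$, \ $V=[V_\mJ]_{\mJ\in\NL(\mI)}$, \
$\Phi=V^\TT\Omega$, \ $\Theta=\Id-\Phi^\dagger\Phi$;
\STATE $M=\sum_{\mK\in\DL(\mI)}R_\mK^\TT$, \ $Z=\Gamma_\mI(Y-M\Omega)$;
\STATE Let $S_\mI$ hold the left singular vectors of $Z\Theta$ with singular
value greater than $\tau_l$;
\STATE $P_\mI=\Gamma_\mI-S_\mI S_\mI^\TT$, \
$R_\mI=P_\mI(Z\Phi^\dagger V^\TT+M)$;
\ENDFOR
\ENDFOR
\STATE Return $\wh G=\sum_\mI R_\mI$.
\end{algorithmic}
\end{small}
\caption{Approximation of $G$ from the single sketch $Y=G\Omega$}
\label{alg}
\end{algorithm}

In Algorithm~\ref{alg}, $S_\mI$ holds the directions passed to the parent,
$P_\mI$ projects onto the directions left behind, and $R_\mI$ estimates $P_\mI G$.
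By construction $R_\mI=P_\mI R_\mI$ and $R_\mI\Pi_{\Far(\mI)}=0$. Induction on the
level gives the orthogonal decompositions
\begin{equation}\label{eq:split}
\Pi_\mI=\Gamma_\mI+\sum_{\mK\subsetneq\mI}P_\mK,\qquad
\Id=VV^\TT+\sum_{\mK\in\DL(\mI)}P_\mK+\Pi_{\Far(\mI)}.
\end{equation}

\subsection{Error analysis}

\begin{prop}\label{prop}
There is an absolute constant $C$ such that, under \eqref{eq:rows} and for
$s\ge C(k+\log n)$, Algorithm~\ref{alg} satisfies
$\norm{G-\wh G}\le2^{25}n^{11}\eta$ with probability at least $1-1/n$.
\end{prop}

\begin{proof}
Let $U_\mI$ and $W_\mI$ hold the leading $\min(k,\operatorname{rank}G_\mI)$ left
and right singular vectors of $G_\mI$. Then $G_\mI=G_\mI W_\mI W_\mI^\TT+E_\mI$
with $\norm{E_\mI}\le\eta$. Let $T_\mI$ consist of $W_\mI$ and the $U_\mC$ of all
children $\mC$ of boxes in $\NL(\mI)$. For a leaf, use the coordinate vectors of
$\Near(\mI)$ in place of the $U_\mC$. The matrix $T_\mI$ has at most $65k$
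orthonormal columns and does not depend on $\Omega$. By (G1), with probability at
least $1-1/n$, all singular values of all $\Omega^\TT T_\mI$ lie in $[0.9,1.1]$,
and $\norm\Omega\le2\sqrt n$. We work on this event.

We prove two statements for each box $\mI$ on level $l$, by induction from the
leaves.
\begin{itemize}
\item[(a)] $\norm{R_\mI-P_\mI G}\le11\tau_l$ and $\norm{P_\mI\Omega}\le2$.
\item[(b)] $S_\mI$ has no more columns than $U_\mI$, and
$S_\mI=U_\mI C_\mI+\Delta_\mI$ for some $C_\mI$, with $\norm{\Delta_\mI}\le0.01$
and $\norm{\Omega^\TT\Delta_\mI}\le0.01$.
\end{itemize}
Fix $\mI$, and write $\tau=\tau_l$, $\gamma=\tau/1000$, $W=W_\mI$ and
$\Psi=W^\TT\Omega$.

\emph{Conditioning.} Applying (b) to at most $64$ children gives
$[V,W]=T_\mI C'+\Delta$, where $\norm\Delta$ and $\norm{\Omega^\TT\Delta}$ are at
most $0.08$. For a leaf, $\Delta=0$. The columns of $[V,W]$ are orthonormal, so
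the singular values of $C'$ lie in $[0.92,1.08]$. Those of $\Omega^\TT[V,W]$
therefore lie in $[1/2,2]$. It follows that $\Phi\Phi^\dagger=\Id$, and that
$\Phi^\dagger$, $\Psi$, $\Gamma_\mI\Omega$ and $P_\mI\Omega$ have norm at most $2$.
For any $z$, the row $z^\TT\Psi\Theta$ has the form $z^\TT\Psi-y^\TT\Phi$. Hence
\begin{equation}\label{eq:cond}
\norm{z^\TT\Psi\Theta}\ge\norm z/2.
\end{equation}

\emph{The local sketch.} By (a) on the finer levels,
\begin{equation}\label{eq:sum}
\sum_{\mK\in\DL(\mI)}\norm{R_\mK-P_\mK G}
\le11\tau\sum_{h\ge1}16\cdot4^h\,2^{-20h}\le\gamma.
\end{equation}
Since $G$ is symmetric,
\[
D:=G\sum_{\mK\in\DL(\mI)}P_\mK-M=\sum_{\mK\in\DL(\mI)}(P_\mK G-R_\mK)^\TT P_\mK.
\]
Thus $\norm D\le\gamma$ and $\norm{D\Omega}\le2\gamma$. Also $\norm{E_\mI}$ and
$\norm{E_\mI\Omega}$ are at most $\gamma$. With $E=(E_\mI+D)\Omega$, the
decomposition \eqref{eq:split} gives
\begin{equation}\label{eq:Z}
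Z=\Gamma_\mI(GV\Phi+G_\mI W\Psi+E),\qquad\norm E\le3\gamma.
\end{equation}

\emph{Proof of (a).} We have $\Phi\Theta=0$ and $\norm{P_\mI Z\Theta}\le\tau$. By
\eqref{eq:cond} and \eqref{eq:Z}, $\beta:=\norm{P_\mI G_\mI W}\le2(\tau+3\gamma)$.
Moreover,
\[
R_\mI-P_\mI G=P_\mI(G_\mI W\Psi+E)\Phi^\dagger V^\TT-P_\mI D-P_\mI G_\mI.
\]
Its norm is at most
$2(2\beta+3\gamma)+\gamma+(\beta+\gamma)\le10\tau+38\gamma\le11\tau$.

\emph{Proof of (b).} By \eqref{eq:Z}, $Z\Theta$ is within $3\gamma<\tau$ of a
matrix whose rank is at most the number of columns of $U_\mI$. This bounds the
number of columns of $S_\mI$. Write $S_\mI=Z\Theta J$ with $\norm J\le1/\tau$. By
\eqref{eq:split} and \eqref{eq:Z},
\[
S_\mI=G_\mI W\Psi\Theta J+\Delta_\mI,\qquad
\Delta_\mI=\Bigl(\Gamma_\mI E-\sum_{\mK\subsetneq\mI}P_\mK G_\mI W\Psi\Bigr)\Theta J.
\]
The range of $G_\mI W$ is that of $U_\mI$. For $\mK\subsetneq\mI$ we have
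$\Far(\mI)\subseteq\Far(\mK)$, so $P_\mK G_\mI=(P_\mK G-R_\mK)\Pi_{\Far(\mI)}$. By
\eqref{eq:sum}, the norms of the terms of $\Delta_\mI$ add up to at most
$(3\gamma+2\gamma)/\tau=0.005$. Each term begins with $\Gamma_\mI$ or some
$P_\mK$, so multiplication by $\Omega^\TT$ at most doubles its norm. This proves (b).

At the root, $G_\mI=0$, so $S_\mI$ has no columns by (b). Then \eqref{eq:split}
gives $\sum_\mK P_\mK=\Id$, where the sum runs over all boxes. By (a) and
\eqref{eq:sum}, $\norm{\wh G-G}\le12\tau_0\le2^{25}n^{11}\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $G\in\cA(\kappa)$, and take the bases $U_\mI$ of the definition at tolerance
$2^{-j}$. We may choose $T_{\mC\mI}=U_\mC^\TT U_\mI(\mC,:)$, which has norm at most
$1$. For $\mI\subseteq\mI'$, the matrix $U_{\mI'}(\mI,:)$ is then within $L2^{-j}$
of a matrix with range in that of $U_\mI$. The block row $G_\mI$ consists of at
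most $55L$ pieces $G(\mI,\mJ)$ with $\mJ\in\IL(\mI')$. Since
$\norm{N_{\mI'\mJ}}\le2$, each piece is within $(2L+1)2^{-j}$ of a matrix with
range in that of $U_\mI$. Thus \eqref{eq:rows} holds with $k=\kappa j$ and
$\eta=165L^22^{-j}$. Choose $j=\Or(\log(n/\veps))$ so that
$2^{25}n^{11}\eta\le\veps$, and apply Proposition~\ref{prop}.
\end{proof}

\section{Conclusions and future work}

In the range \eqref{eq:range}, the nonadaptive construction of an $\mH^2$-matrix
to $2$-norm error $\veps$ takes $\Theta(\kappa\log(n/\veps))$ \textsf{matvec}s.
The sampling scheme of \cite{LLY} uses $\Or(\kappa\log n\,\log(1/\veps))$. The
product of the two logarithms can thus be reduced to their sum, and no
nonadaptive method can reduce it further. Even with adaptivity, no number of
\textsf{matvec}s independent of $n$ suffices.

These are worst-case statements, and we have not tried to optimize the constants.
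The hard matrices are not constructed as Green's functions, and the results do
not conflict with the good behavior of constant-sample methods on the examples in
\cite{LM,Y}.

One gap remains. For adaptive algorithms and a fixed small $2$-norm error, we have
shown only that the complexity lies between $\sqrt{\log n}$ and $\log n$ in order.
The simulation in Section~\ref{sec:details} needs all runs to share their test
vectors, so closing this gap appears to require a different argument.

\end{document}
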